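# Undecidability of Approximate Reach-Avoid Control for Linear Gaussian Systems with Drift and Unbounded Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems with Gaussian noise are a basic model class for the formal synthesis of stochastic controllers. For specifications that are unbounded in time, abstractions and certificates give sound bounds on the optimal satisfaction probability. We prove that no algorithm can close the gap between such bounds in general. The model is a double integrator of fixed, large dimension with any non-degenerate Gaussian noise. Its inputs lie in $[1,2]^N$, which amounts to bounded control on top of a constant drift. The task is to stay in a fixed unbounded convex polyhedron until a given convex polyhedron is reached. For every $\eta\in(0,\frac12)$, the safe set can be chosen so that it is undecidable whether the optimal probability is at least $1-\eta$ or at most $\eta$. Firstly, we show that convex constraints can force a chattering input that clocks a computation. Secondly, we prevent a controller from profiting from the noise by charging it for the effort of noise rejection. Finally, we derive limits on robust dynamic programming and on every effective family of upper-bound certificates for these instances.

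## I. Introduction

Controllers for vehicles, robots and energy systems are increasingly expected to come with a proof that they meet their specification. When a synthesis tool finds no such controller, the designer needs to know whether the specification is infeasible or the tool too coarse. A method that always settles this question is called complete.

Haesaert and Soudjani [1, Problem 1] pose the question for stochastic systems and syntactically co-safe linear temporal logic (scLTL): find a strategy that achieves a given probability, or prove that there is none. They give a sound solution, in which a robust dynamic programming mapping yields lower bounds and an optimistic mapping yields upper bounds. They relate the loss of the robust mapping to a mean hitting time and apply the method to linear Gaussian systems. In this work, we ask whether any complete solution exists for that class.

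Several results suggest a positive answer. Finite-horizon reach-avoid probabilities are given by dynamic programming [2], [3], and abstraction refinement can approach the finite-horizon optimum [4]. For linear Gaussian systems with convex sets and a fixed terminal time, finding the best open-loop input is a log-concave problem [5]. Infinite horizons can be handled under structural assumptions [6], or up to a perturbation of the model [7]. Almost sure reachability of linear systems with additive noise has been characterised through the system matrices [8]. On compact spaces, noise makes the long-run statistics of a system computable [9].

Negative results are classical for piecewise-linear and saturated dynamics [10], [11]. For noise-free linear systems, Fijalkow et al. [12] prove that reachability is undecidable when the input set is a finite union of affine subspaces. They also prove it as hard as the Positivity problem when that set is a convex polytope. Reach-avoid control of constant-rate systems is undecidable for non-convex safe sets [13]. These reductions use exact arithmetic on the state. Simulations that tolerate bounded perturbations exist for nonlinear maps on unbounded spaces [14]. Closest in form to our result, Bouyer et al. [15] show that reachability probabilities of stochastic hybrid systems cannot be approximated. Their models have discrete locations and guards.

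We show that neither switching, nonlinear dynamics nor non-convex sets are needed. Consider
$$
p_{t+1}=p_t+v_t+w^p_t,\qquad v_{t+1}=v_t+u_t+w^v_t,\qquad u_t\in[1,2]^N, \tag{1}
$$
with $p_0=v_0=0$ and Gaussian noise on every coordinate. For a fixed $N$, the optimal probability of staying in one convex polyhedron until reaching another cannot be approximated to any fixed error below $\frac12$ (Theorem 1). The construction needs an unbounded safe set and uses that the input cube excludes the origin. The dimension is large and is not optimised.

Two obstacles have to be overcome. Signals that dominate the noise are large, and bounded inputs can only change them slowly. A computation therefore needs a slow clock, which (1) does not provide and which has to be forced by convex constraints. Moreover, a halting computation produces a signal with no computable lower bound, and a controller must not be able to imitate it by waiting for favourable noise.

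Sec. II states the problem. Sec. III encodes a counter machine in linear inequalities, and Sec. IV builds the clock. Sec. V treats the noise and gives the main theorem. Sec. VI draws the consequences for verification methods. The longer proofs are in the appendix.

## II. Linear stochastic models and reach-avoid properties

Vector inequalities, absolute values and positive parts $(\cdot)_+$ are taken entrywise. The all-ones vector is $\mathbf 1$, and $u^{(k)}$ is the $k$-th entry of $u$. A *polyhedron* is the solution set of finitely many non-strict linear inequalities with rational coefficients. It is therefore convex.

### A. Models: linear Gaussian systems

We consider models $\mathbf M$ of the form
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathbb U, \tag{2}
$$
where $\mathbb U$ is a bounded box, $x_0$ is given, and the $w_t\sim\mathcal N(0,\Sigma)$ are independent with $\Sigma$ positive definite. A control strategy $\mathbf C$ chooses $u_t$, possibly at random, as a measurable function of the history. Model (1) is the case $x_t=(p_t,v_t)$, $w_t=(w_t^p,w_t^v)$. It belongs to the class of [1, Sec. VI].

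### B. Specifications: convex reach-avoid

For polyhedra $S$ and $G$, the scLTL formula $S\,\mathsf U\,G$ holds if there is a $T$ with $x_T\in G$ and $x_t\in S$ for all $t<T$. Let
$$
\mathcal V(S,G):=\sup_{\mathbf C}\ \mathbb P_{\mathbf C\times\mathbf M}(S\,\mathsf U\,G),
$$
and let $\mathcal V_l(S,G)$ be the same quantity under the restriction $T\le l$.

**Problem 1.** Given $S$, $G$ and a rational threshold, either find a strategy that satisfies $S\,\mathsf U\,G$ with at least that probability, or prove that there is none.

This is a special case of [1, Problem 1]. Fix a deterministic two-counter machine for which the set
$$
\mathcal H:=\{e\in\mathbb N:\ \text{the machine halts from counter values }(e,0)\}
$$
is undecidable [16]. The set $\mathcal H$ is recursively enumerable, so its complement is not. We reduce $\mathcal H$ to Problem 1.

## III. Linear relaxations of counter machines

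We start from a standard simulation of the kind used in [10], [11].

**Lemma 1.** There are a matrix $W\in\mathbb Q^{d\times d}$ and a computable sequence of rational vectors $\xi^e$ with the following property. The orbit
$$
\xi^*_0=\xi^e,\qquad \xi^*_{n+1}=(W\xi^*_n)_+
$$
stays in $[0,1]^d$, and its first entry is positive for some $n\ge1$ if and only if $e\in\mathcal H$.

We relax the positive part to two inequalities and penalise the slack by a duality gap. Evaluating circuits by linear programs goes back to [17], and the penalty is the usual complementary slackness expression.

Let $z=(\xi,y,r)\in\mathbb R^D$ with $\xi,y\in\mathbb R^d$ and $D=2d+1$. For a rational $\mu>0$, let $\mathcal R$ be the set of pairs $(z,z')$ with
$$
\xi'\ge0,\quad \xi'\ge W\xi,\quad 0\le y\le\mathbf 1+\mu W^\top y',\quad r\le \xi'^{(1)}-4\,\mathbf 1^\top\xi'+\mu r'. \tag{3}
$$
We abbreviate (3) as $F_0z+F_1z'\le\mathbf c$. The objective is the linear form
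$$
J_e(z):=r+4y^\top W\xi^e .
$$
Let $\|W\|$ be the largest absolute column sum of $W$.

**Lemma 2 (Exact penalty).** Let $R\ge8d$, $\mu\le\frac12$ and $\mu\|W\|R\le\frac12$.

(a) If $e\in\mathcal H$, there is a sequence $(z_n)_{n\ge-1}$ with $\|z_n\|_\infty\le8d$, $(z_n,z_{n+1})\in\mathcal R$, $\xi_0=\xi^e$ and $J_e(z_0)>0$.

(b) Let $e\notin\mathcal H$, and let $(z_n)_{n\ge0}$ satisfy $\|z_n\|_\infty\le R$. Suppose that $(z_n,z_{n+1})$ violates each inequality of (3) by at most $\varepsilon_n\ge0$, and that $\|\xi_0-\xi^e\|_\infty\le\varepsilon_0$. Then
$$
J_e(z_0)\le C\sum_{n\ge0}\mu^n\varepsilon_n,
$$
where $C$ depends only on $W$ and $R$.

Since $\mu$ may be arbitrarily small, part (b) tolerates errors that grow at any fixed exponential rate.

## IV. Clocked computation under convex constraints

In this section time $\theta\in[0,1]$ is continuous and there is no noise. Write $\mathsf If(\theta):=\int_0^\theta f$. We identify $\mathbb R^2$ with $\mathbb C$ and put $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$.

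### A. A chattering clock

For $j\ge0$, define the *phase*
$$
\Phi_j:=\left(\tfrac{17}{30}2^{-j},\ \tfrac{17}{15}2^{-j}\right],
$$
which contains $2^{-j}$. The reference input is $g^*:=i^j$ on $\Phi_j$. Its velocity is $P^*=\mathsf Ig^*$ and its position is $Y^*=\mathsf I^2g^*$. It switches infinitely often, as do the optimal controls of Fuller and Robbins [18], [19].

Given non-negative integrable rates $g_0,\dots,g_3$, put $g=\sum_k i^kg_k$, $P=\mathsf Ig$, $Y=\mathsf I^2g$, and
$$
h_k(\theta):=\tfrac{17}{150}\theta^2-\langle i^{k+1},Y(\theta)\rangle,\qquad
\gamma_k(\theta):=\theta-\langle i^k(1+3i),P(\theta)\rangle .
$$
The indices of $g_k,h_k,\gamma_k$ are read modulo 4. A star denotes the value for $g^*$. Let $Z_k$ be the part of $(0,1]$ covered by the phases $\Phi_j$ with $j\equiv k \pmod 4$.

**Lemma 3 (Reference clock).** We have $P^*(1)=\frac{24+17i}{75}$ and $Y^*(1)=\frac{4+51i}{450}$. Moreover, on $(0,1]$:

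1. $h^*_k\ge0$ for all $k$, and $h^*_j(2^{-j})=0$.
2. $\gamma^*_k=0$ on $Z_k$, and $\gamma^*_k\ge\operatorname{dist}(\cdot,Z_k)$ for $k\in\{0,2\}$.
3. $\frac{75}{17}\operatorname{Im}P^*=16^{-n}$ on $\Phi_{4n}$.

Consider the linear constraints
$$
\mathsf I(g_0+g_1+g_2+g_3)(\theta)=\theta,\qquad h_k(\theta)\ge0\quad(k=0,\dots,3), \tag{4}
$$
imposed for all $\theta\in[0,1]$, and
$$
P(1)=P^*(1),\qquad Y(1)=Y^*(1). \tag{5}
$$
We always read constraints as lists of real scalar inequalities. Their *violation* is the largest amount by which one of them fails.

The next lemma shows that (4) and (5) force the clock, with an error that is linear in the violation. Its proof uses a spline kernel, in the manner of Schoenberg's treatment of Landau's inequalities [20].

**Lemma 4 (Rigidity).** There are absolute constants $C,\Lambda\ge1$ such that, if (4) and (5) have violation at most $\varepsilon$, then for all $j\ge0$
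$$
|P(2^{-j})-P^*(2^{-j})|\le C\Lambda^j\varepsilon,\qquad
\int_{2^{-j-2}}^{2^{-j}}g_{j+3}\le C\Lambda^j\varepsilon .
$$

### B. The clocked program

Let $m=4D+2$. The unknown is a measurable function
$$
f=(g_0,g_2,a^+,a^-,b^+,b^-):[0,1]\to[0,1]^m,
$$
where $a^\pm$ and $b^\pm$ each have $D$ entries. The remaining rates and two *registers* are
$$
g_3=\mathbf 1^\top(a^++a^-),\quad g_1=\mathbf 1^\top(b^++b^-),\quad a=\mathsf I(a^+-a^-),\quad b=\mathsf I(b^+-b^-).
$$
When the clock is exact, $a$ can change only on $Z_3$ and $b$ only on $Z_1$. For all $\theta\in[0,1]$ we impose
$$
|a-b|\le L\gamma_2\mathbf 1,\qquad
\tfrac1{16}F_0b+F_1a-\lambda\tfrac{75}{17}(\operatorname{Im}P)\,\mathbf c\le L\gamma_0\mathbf 1. \tag{6}
$$
The first constraint copies $a$ into $b$ on $Z_2$. The second checks one step of $\mathcal R$ on $Z_0$. The computation thus runs backwards in time, with step $n$ at $\theta=16^{-n}$. It is initialised by
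$$
\big(a^{(1)}(1),\dots,a^{(d)}(1)\big)=\lambda\xi^e. \tag{7}
$$

**Choice of constants.** Put $R=480dD$ and $\lambda=1/R$. Then choose a rational $\mu>0$ with $\mu\|W\|R\le\frac12$ and $16\Lambda^4\mu\le\frac12$. Finally, let the integer $L$ bound the Lipschitz constants in $\theta$ of all entries of the left-hand sides in (6), for every $f$.

Let $\operatorname{viol}_e(f)$ be the violation of (4)–(7). Write the objective $J_e(a(1))$ as $o_e^\top\mathsf If(1)$.

**Proposition 1.** There is a constant $C_0$, independent of $e$, such that:

(a) If $e\in\mathcal H$, some $f$ has $\operatorname{viol}_e(f)=0$ and $o_e^\top\mathsf If(1)>0$.

(b) If $e\notin\mathcal H$, every $f$ satisfies $o_e^\top\mathsf If(1)\le C_0\operatorname{viol}_e(f)$.

Beyond this proposition, only the form of the program matters below. Each scalar constraint reads
$$
\ell^\top\mathsf I^jf(\theta)-\ell_0\,\theta^j/j!\le0,\qquad j\in\{1,2\}, \tag{8}
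$$
with rational $\ell$ and $\ell_0$. The *path constraints* (4) and (6) do not depend on $e$. The *terminal constraints* (5) and (7) apply at $\theta=1$. All coefficients, including $o_e$, are computable from $e$ and bounded uniformly in $e$.

## V. Undecidability under Gaussian noise

### A. Safe and target sets

Take $N=m+4$ in (1). Define the following linear maps on $\mathbb R^N$, to be applied to inputs, velocities and positions:
$$
\begin{aligned}
\tau(u)&=u^{(m+1)}, &\varphi(u)&=\big(u^{(k)}-u^{(m+1)}\big)_{k\le m},\\
\sigma(u)&=u^{(m+2)}-u^{(m+3)}, &\nu(u)&=2\big(u^{(m+1)}+u^{(m+2)}+u^{(m+3)}\big)-3u^{(m+4)}.
\end{aligned}
$$
Here $\tau$ measures time, $\varphi$ carries the program, $\sigma$ is an auxiliary channel, and $\nu$ is an error margin chosen by the controller. On $[1,2]^N$ we have
$$
\nu(u)\ge2(\tau(u)-1)+2|\sigma(u)|\ge0. \tag{9}
$$

Let $H$, $C_1$ and $T_0$ be positive integers, to be fixed in the proof of Theorem 1. The *translation* of a constraint (8) is
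$$
\begin{aligned}
\ell^\top\varphi(v)-\ell_0\tau(v)&\le\nu(v)+H&&\text{if }j=1,\\
\ell^\top\varphi(p)-\ell_0\tau(p)&\le\nu(p)+H&&\text{if }j=2.
\end{aligned} \tag{10}
$$

**Safe set.** The polyhedron $S$ is given by the translations of the path constraints and by
$$
|\sigma(p)|\le\tau(v)+H. \tag{11}
$$

**Target set.** The polyhedron $G_e$ consists of the points of $S$ that satisfy the translations of the terminal constraints and
$$
o_e^\top\varphi(v)\ge C_1\nu(v),\qquad \tau(v)\ge T_0. \tag{12}
$$

### B. Analysis: the cost of rejecting noise

By (12), the objective has to pay for the margin. Noise of order $\sqrt T$ could still supply this payment, and constraint (11) rules that out. Without control, $\sigma(p_t)$ grows like $t^{3/2}$. Keeping it of order $t$ takes an effort much larger than $\sqrt T$, which (9) charges to the margin.

**Lemma 5 (Typical noise).** For every positive definite $\Sigma$ and every $\eta>0$, there are constants $\kappa\ge1$, $c>0$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\eta$. The event depends only on the noise, and on it the following hold.

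(a) For all $0\le s<t$, we have $\big\|\sum_{r=s}^{t-1}w_r\big\|_\infty\le\kappa\,t^{1/20}(t-s)^{1/2}$.

(b) For all $T\ge\kappa$, every input sequence with $\max_{t\le T}|\sigma(p_t)|\le3T$ satisfies $\sum_{t<T}|\sigma(u_t)|\ge c\,T^{5/8}$.

The necessary effort is nevertheless sublinear.

**Lemma 6 (Noise rejection).** There are a causal feedback law $\sigma(u_t)=\varsigma_t\in[-1,1]$, a constant $H_0$, and a deterministic sequence $\rho_t\to0$ such that, on $\mathcal E$ and for all $t$,
$$
|\sigma(p_t)|\le t/2+H_0,\qquad |\varsigma_t|\le\rho_t .
$$

### C. Main result

**Theorem 1.** There is an integer $N$ with the following property. Consider model (1), with inputs in $[1,2]^N$ and any positive definite noise covariance. For every $\eta\in(0,\frac12)$, there are an unbounded convex polyhedron $S$ and a computable sequence of convex polyhedra $G_e\subseteq S$ such that
$$
e\in\mathcal H\ \Rightarrow\ \mathcal V(S,G_e)\ge1-\eta,\qquad
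e\notin\mathcal H\ \Rightarrow\ \mathcal V(S,G_e)\le\eta .
$$

Hence Problem 1 is undecidable for this fixed model and safe set, with threshold $\frac12$. No algorithm approximates $\mathcal V(S,G)$ with error below $\frac12-\eta$ for all targets $G$.

**Remark 1.** The bound for $e\notin\mathcal H$ holds even for strategies that know the whole noise sequence in advance. The strategy for $e\in\mathcal H$ is open-loop except in the scalar channel $\sigma$.

## VI. Implications for dynamic programming and certificates

We first record what remains computable. The arguments are standard, cf. [2], [3], [6].

**Proposition 2.** For models (2) with rational data, $\mathcal V_l(S,G)$ can be computed to any precision and increases to $\mathcal V(S,G)$. If $S$ is bounded, or if $A$ has spectral radius below one, then $\mathcal V(S,G)$ can also be computed to any precision.

Thus the safe set in Theorem 1 has to be unbounded, and the spectral radius one of (1) is the smallest possible. For the rest of this section, fix $\Sigma=I$, a rational $\eta\in(0,\frac14)$, and the sets of Theorem 1.

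**Corollary 1 (Upper bounds).** Suppose that an algorithm, given $e$, outputs a finite or infinite sequence of valid rational upper bounds on $\mathcal V(S,G_e)$. Then for infinitely many $e$ all its outputs are at least $1-\eta$, although $\mathcal V(S,G_e)\le\eta$.

*Proof.* The set of $e$ with an output below $1-\eta$ is recursively enumerable and disjoint from $\mathcal H$. If it missed only finitely many $e\notin\mathcal H$, the complement of $\mathcal H$ would be recursively enumerable. ∎

This covers the optimistic mapping of [1] on any effectively generated sequence of finite abstractions. It also covers every enumerable class of barrier or supermartingale certificates whose validity an algorithm can confirm.

**Robust mappings.** Let $\widehat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ be a finite abstraction in the sense of [1], with kernel $\hat{\mathbf t}$ and $0<\delta\le1$. The robust iteration of [1] is $V_0=0$, $V_{l+1}=\max\{0,\mathbf TV_l-\delta\}$, where
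$$
(\mathbf TV)(\hat x,q)=\max_{\hat u}\sum_{\hat x'}\hat{\mathbf t}(\hat x'\mid\hat x,\hat u)\,\min_{q'}\max\{\mathbf 1_F(q'),V(\hat x',q')\}.
$$
Here $q$ is a location of the automaton for $S\,\mathsf U\,G$, and $F$ is its accepting set. The location $q'$ ranges over the successors of $q$ for outputs within $\epsilon$ of the output of $\hat x'$.

Let $\mathcal S_l$ be the minimum of $\max\{\mathbf 1_F(q),V_l(\hat x_0,q)\}$ over the corresponding successors $q$ of the initial location. The robust satisfaction probability is $\mathcal S^*_{\epsilon,\delta}=\lim_l\mathcal S_l$. Applying [1, Lemma 3] $l$ times, together with [1, Props. 1–3], gives the soundness property $\mathcal S_l\le\mathcal V_l$.

**Corollary 2 (Lower bounds).**

(a) For every computable sequence of horizons $l_e$, there are infinitely many $e$ with $\mathcal V(S,G_e)\ge1-\eta$ and $\mathcal V_{l_e}(S,G_e)\le2\eta$.

(b) For every computable sequence of rationals $\delta_e\in(0,1]$, there are infinitely many $e$ with $\mathcal V(S,G_e)\ge1-\eta$ for which every finite abstraction with $\delta\ge\delta_e$ gives $\mathcal S^*_{\epsilon,\delta}\le3\eta$.

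## VII. Conclusions and future work

We have shown that temporal logic control of linear Gaussian systems has no sound and complete solution, even in approximate form. A double integrator with drift and one until over unbounded convex polyhedra suffice. Complete methods therefore need structural assumptions, such as a bounded safe set or a stable system matrix.

Three questions are not settled here: the smallest possible dimension, convex reach-avoid with the origin in the interior of the input set, and pure invariance of a convex polyhedron.

## Appendix: Proofs

The constant $C$ may change from line to line. It never depends on $e$.

### A. Proof of Lemma 1

An instruction either increments a counter, or tests it for zero and decrements it if it is positive. We may assume that the initial location is not the halting one.

Attach a triple $(s,a,b)$ to each location. With counter values $c_1,c_2$, the triple is $(1,2^{-c_1},2^{-c_2})$ at the current location and zero elsewhere. For the first counter, the locations act as follows.

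- An increment sends $(s,a/2,b)$ to its successor.
- A test computes $z=(2a-s)_+$. This is 1 if the location is current and $c_1=0$, and 0 otherwise. It sends $(z,z,(b+z-s)_+)$ to the zero successor and $(s-z,\,2(a-z),\,(b-z)_+)$ to the other successor.

The second counter is symmetric, and the halting location sends nothing. Each location adds up what it receives.

One machine step thus has three stages: append the values $z$, form the triples to be sent, and add. All values lie in $[0,1]$, so each stage has the form $\xi\mapsto(W_k\xi)_+$. Let $W$ be the cyclic block matrix formed from $W_1,W_2,W_3$. Let $\xi^e$ hold the initial configuration in the first block and zeros elsewhere. List the entry $s$ of the halting location first. ∎

### B. Proof of Lemma 2

For a bounded sequence $(z_n)$, define the slacks
$$
s_n=\xi_{n+1}-W\xi_n,\qquad q_n=\mathbf 1+\mu W^\top y_{n+1}-y_n .
$$
Telescoping gives
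$$
\Gamma:=\sum_{n\ge0}\mu^n\big(y_n^\top s_n+q_n^\top\xi_{n+1}\big)=\sum_{n\ge0}\mu^n\mathbf 1^\top\xi_{n+1}-y_0^\top W\xi_0. \tag{13}
$$

**Part (a).** Take $\xi_n=\xi_n^*$ for $n\ge0$. Let $\Pi_n$ be the diagonal 0/1 matrix that selects the positive entries of $\xi_{n+1}$. Since $\mu\|W\|\le\frac1{16}$, the contraction principle gives a solution of
$$
y_n=\Pi_n(\mathbf 1+\mu W^\top y_{n+1}),\qquad n\ge0,
$$
with $\|y_n\|_\infty\le2$. The bracket is then positive, so $y_n\ge0$ and $q_n\ge0$.

Put $\xi_{-1}=y_{-1}=0$ and, for $n\ge-1$,
$$
r_n=\sum_{k\ge0}\mu^k\big(\xi^{(1)}_{n+k+1}-4\,\mathbf 1^\top\xi_{n+k+1}\big).
$$
Then $|r_n|\le8d$, and (3) holds for all consecutive pairs.

Let $n\ge0$. In the entries where $\xi_{n+1}>0$, both $s_n$ and $q_n$ vanish. In the other entries, $y_n$ and $\xi_{n+1}$ vanish. Hence $\Gamma=0$, and (13) gives $J_e(z_0)=\sum_n\mu^n\xi^{(1)}_{n+1}>0$.

**Part (b).** Put
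$$
E=\sum_n\mu^n\varepsilon_n,\qquad Q=\sum_n\mu^n\|\xi_{n+1}-(W\xi_n)_+\|_1,\qquad X=\sum_n\mu^n\|\xi_{n+1}-\xi^*_{n+1}\|_1 .
$$
Iterate the last inequality of (3) and use (13). Since the first entry of $\xi^*_{n+1}$ is always zero,
$$
J_e(z_0)\le\sum_n\mu^n\xi^{(1)}_{n+1}-4\Gamma+CE\le X-4\Gamma+CE .
$$

The map $\xi\mapsto(W\xi)_+$ is $\|W\|$-Lipschitz for $\|\cdot\|_1$. Therefore $X\le Q+C\varepsilon_0+\mu\|W\|X$, and so $X\le2Q+CE$.

Now let $y,q,s,\xi$ be corresponding entries of $y_n,q_n,s_n,\xi_{n+1}$, and let $\zeta=\min\{s,\xi\}$. Then $\zeta$ is the corresponding entry of $\xi_{n+1}-(W\xi_n)_+$. All five numbers are at least $-\varepsilon_n$ and are bounded in terms of $W$ and $R$. Also $\frac12\le y+q\le\frac32$ and $\zeta\ge|\zeta|-2\varepsilon_n$. Hence
$$
ys+q\xi=(y+q)\zeta+y(s-\zeta)+q(\xi-\zeta)\ge\tfrac12|\zeta|-C\varepsilon_n .
$$
Summing gives $\Gamma\ge\frac12Q-CE$. The terms in $Q$ cancel, and $J_e(z_0)\le CE$. ∎

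### C. Proof of Lemma 3

On the closure of $\Phi_0$, define $Y$ by
$$
450\,Y(\theta)=225\theta^2-306\theta+85+51i(2\theta-1),
$$
so that $Y'(\theta)=\theta-\frac{17}{75}(3-i)$. At the endpoints we find the following values.

| $\theta$ | $450\,Y$ | $450\,Y'$ |
|---|---|---|
| $17/15$ | $27.2+64.6i$ | $204+102i$ |
| $17/30$ | $-16.15+6.8i$ | $-51+102i$ |

Hence the extension by $Y(\theta/2)=\frac i4Y(\theta)$ is continuously differentiable. It has $Y(0)=Y'(0)=0$ and $Y''=g^*$ almost everywhere, so $Y=Y^*$. This gives the values at $\theta=1$ and statement 3.

We have $h^*_{k+1}(\theta/2)=\frac14h^*_k(\theta)$ and $\gamma^*_{k+1}(\theta/2)=\frac12\gamma^*_k(\theta)$. It therefore suffices to compute on $\Phi_0$:
$$
\begin{aligned}
450h^*_0&=51(\theta-1)^2, &450h^*_1&=276\theta^2-306\theta+85,\\
450h^*_2&=51(\theta^2+2\theta-1), &450h^*_3&=-174\theta^2+306\theta-85 .
\end{aligned}
$$
The polynomial for $h_1^*$ has discriminant $-204$. The one for $h_2^*$ is positive for $\theta\ge\frac12$. The one for $h_3^*$ is concave and positive at $\frac12$ and $\frac65$. This proves statement 1.

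Statement 2 follows by scaling from the values on $\Phi_0$:
$$
\gamma_0^*=0,\qquad \gamma_1^*=4\big(\theta-\tfrac{17}{30}\big),\qquad \gamma_2^*=2\theta,\qquad \gamma_3^*=2\big(\tfrac{17}{15}-\theta\big).
$$
For even $k$, the last formula is used only on phases $\Phi_j$ with $j$ odd, and for these $\Phi_{j-1}$ exists. ∎

### D. Proof of Lemma 4

All constants in this proof are absolute. Put $s=\frac{17}{30}$.

**The kernel.** By the intermediate value theorem, there is a $\beta\in(0,1)$ with
$$
17(1-\beta)(4+\beta^2)=30(2-\beta)(1+\beta^2).
$$
On $[0,2]$, define the Lipschitz function
$$
K(\theta)=\sum_{j\ge0}\beta^j\,i^{\,j-1}(\theta-2^{-j})_+ .
$$
It satisfies $K(\theta/2)=\frac{i\beta}2K(\theta)$. On $[\frac12,1]$, summing the geometric series gives
$$
K(\theta)=\beta\Big(\frac{\theta}{1-i\beta}-\frac1{2-i\beta}\Big).
$$
On this interval $\operatorname{Im}K>0$ and, by the choice of $\beta$,
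$$
\operatorname{Re}K-\operatorname{Im}K=c_0(\theta-s),\qquad c_0=\frac{\beta(1-\beta)}{1+\beta^2}>0. \tag{14}
$$
Thus $K(s)$ is a positive multiple of $1+i$, and on $(s,1]$ the function $K$ lies in the open sector $\{\operatorname{Re}>|\operatorname{Im}|\}$. By scaling, $K(2s)$ is a positive multiple of $1-i$. Since $K$ is affine on $[1,2s]$, it lies in that sector on all of $(s,2s)$.

Put $\phi=\max_k\langle K,i^k\rangle$ and $\omega_k=\phi-\langle K,i^k\rangle\ge0$. By scaling, $\phi=\langle K,g^*\rangle$ on $(0,1]$. There, the continuous function $\omega_k$ vanishes only on the closure of $Z_k$. Moreover $\omega_{k+1}(\theta/2)=\frac\beta2\omega_k(\theta)$.

**The dual identity.** Let $\Delta=g-g^*$. Taylor's formula at 1 gives
$$
\mathsf I^2\Delta(\theta)=\mathsf I^2\Delta(1)-(1-\theta)\,\mathsf I\Delta(1)+\int_\theta^1(\vartheta-\theta)\Delta(\vartheta)\,d\vartheta. \tag{15}
$$
By Lemma 3, $h_j(2^{-j})=\langle i^{j-1},\mathsf I^2\Delta(2^{-j})\rangle$. Multiply by $\beta^j$, sum, and use (5) and (15):
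$$
\sum_j\beta^jh_j(2^{-j})=\int_0^1\langle K,\Delta\rangle+O(\varepsilon).
$$
Put $\varrho=\sum_kg_k-1$. Then $\langle K,\Delta\rangle=\phi\varrho-\sum_k\omega_kg_k$. Since $|\mathsf I\varrho|\le\varepsilon$ and $\phi$ is Lipschitz, integration by parts gives $\int\phi\varrho=O(\varepsilon)$. Therefore
$$
\sum_j\beta^jh_j(2^{-j})+\sum_k\int_0^1\omega_kg_k=O(\varepsilon).
$$
The integrals are non-negative and $h_j\ge-\varepsilon$. Hence
$$
|h_j(2^{-j})|\le C\beta^{-j}\varepsilon,\qquad\int_0^1\omega_kg_k\le C\varepsilon. \tag{16}
$$
The weight $\omega_3$ has a positive minimum $c_3$ on $[\frac14,1]$. So $\omega_{j+3}\ge c_3(\beta/2)^j$ on $[2^{-j-2},2^{-j}]$, and (16) proves the second estimate of the lemma.

**The velocity estimate.** Let
$$
E_j=2^j|\mathsf I\Delta(2^{-j})|+4^j|\mathsf I^2\Delta(2^{-j})|,
$$
so that $E_0\le4\varepsilon$. It suffices to prove
$$
E_{j+1}\le C(E_j+\tilde\varepsilon),\qquad\tilde\varepsilon:=(4/\beta)^j\varepsilon. \tag{17}
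$$
Replace $g_k(\theta)$ by $g_{k+j}(2^{-j}\theta)$, which leaves the reference clock unchanged. For the rescaled rates, $|\mathsf I\Delta(1)|+|\mathsf I^2\Delta(1)|=E_j$. By (4) and (16), the quantities $\sup|\mathsf I\varrho|$, $|h_1(\frac12)|$ and $\int_0^1\omega_kg_k$ are now $O(\tilde\varepsilon)$.

Work on $[\frac12,1]$. There $\omega_2$ and $\omega_3$ are bounded away from zero, so $g_2$ and $g_3$ have integral $O(\tilde\varepsilon)$. Put $\chi=g_1$ on $(s,1]$ and $\chi=-g_0$ on $[\frac12,s]$. Then
$$
\Delta=(i-1)\chi+\begin{cases}\varrho-2g_2-(1+i)g_3&\text{on }(s,1],\\ i\varrho-(1+i)g_2-2ig_3&\text{on }[\frac12,s].\end{cases}
$$
By (14), $\omega_1=c_0|\theta-s|$ on the first interval and $\omega_0=c_0|\theta-s|$ on the second. Thus $\int|\theta-s|\,|\chi|=O(\tilde\varepsilon)$.

Let $X=\int_{1/2}^1\chi$. Integrating the terms in $\varrho$ by parts gives
$$
\int_{1/2}^1\Delta=(i-1)X+O(\tilde\varepsilon),\qquad
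\int_{1/2}^1(\theta-\tfrac12)\Delta=(i-1)(s-\tfrac12)X+O(\tilde\varepsilon).
$$
By (15),
$$
h_1(\tfrac12)=\operatorname{Re}\mathsf I^2\Delta(\tfrac12)=-(s-\tfrac12)X+O(E_j+\tilde\varepsilon).
$$
As $s\ne\frac12$, it follows that $X=O(E_j+\tilde\varepsilon)$. The same bound then holds for $\mathsf I\Delta(\frac12)$ and $\mathsf I^2\Delta(\frac12)$, which is (17). ∎

### E. Proof of Proposition 1

**Part (a).** Take the sequence of Lemma 2(a). Within $(0,1]$, set

- $a=\lambda16^{-n}z_n$ on $\Phi_{4n}\cup\Phi_{4n+1}\cup\Phi_{4n+2}$, for $n\ge0$;
- $b=\lambda16^{-n}z_n$ on $\Phi_{4n+2}\cup\Phi_{4n+3}\cup\Phi_{4n+4}$, for $n\ge0$;
- $b=16\lambda z_{-1}$ on $\Phi_0$.

Interpolate linearly on the remaining phases. Both registers tend to zero as $\theta\to0$. Since $\|z_n\|_1\le8dD$ and $\Phi_j$ has length $\frac{17}{30}2^{-j}$,
$$
\|a'\|_1\le120dD\lambda\le1,\qquad\|b'\|_1\le480dD\lambda=1 .
$$
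On $Z_3$, choose $a^\pm\ge0$ with $a^+-a^-=a'$ and $\mathbf 1^\top(a^++a^-)=1$. Put $a^\pm=0$ elsewhere. Do the same for $b^\pm$ on $Z_1$. Let $g_0$ and $g_2$ be the indicators of $Z_0$ and $Z_2$. Then $g=g^*$, and (4), (5) and (7) hold.

The first left-hand side in (6) vanishes on $Z_2$. By Lemma 3, the second equals
$$
\lambda16^{-n}(F_0z_{n-1}+F_1z_n-\mathbf c)\le0\qquad\text{on }\Phi_{4n}.
$$
Both are $L$-Lipschitz, so statement 2 of Lemma 3 gives (6) everywhere. The objective is $\lambda J_e(z_0)>0$.

**Part (b).** Let $\varepsilon=\operatorname{viol}_e(f)$, $\theta_n=16^{-n}$ and $z_n=a(\theta_n)/(\lambda\theta_n)$. Since $\|a(\theta)\|_\infty\le\theta$, we have $\|z_n\|_\infty\le R$.

By Lemma 4, each of the following differences is $O(\Lambda^{4n}\varepsilon)$:

- $a(\theta_n)-a(\theta_n/4)$, because $\|a'\|_1\le g_3$;
- $a(\theta_n/4)-b(\theta_n/4)$, by (6) and $\gamma_2^*(\theta_n/4)=0$;
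- $b(\theta_n/4)-b(\theta_{n+1})$, because $\|b'\|_1\le g_1$.

Hence $b(\theta_{n+1})=16\lambda\theta_{n+1}z_n+O(\Lambda^{4n}\varepsilon)$. At $\theta_{n+1}$, Lemmas 3 and 4 also give $\gamma_0=O(\Lambda^{4n}\varepsilon)$ and $\frac{75}{17}\operatorname{Im}P=\theta_{n+1}+O(\Lambda^{4n}\varepsilon)$.

Evaluate the second constraint of (6) at $\theta_{n+1}$ and divide by $\lambda\theta_{n+1}$:
$$
F_0z_n+F_1z_{n+1}-\mathbf c\le C(16\Lambda^4)^n\varepsilon\,\mathbf 1 .
$$
By (7), $\|\xi_0-\xi^e\|_\infty\le C\varepsilon$. Since $16\Lambda^4\mu\le\frac12$, Lemma 2(b) gives $J_e(a(1))=\lambda J_e(z_0)\le C_0\varepsilon$. ∎

### F. Proof of Lemma 5

**Part (a).** By the Gaussian tail bound and a union bound, (a) fails with probability at most
$$
\sum_{t\ge1}4Nt\,\exp\!\Big(-\frac{\kappa^2t^{1/10}}{2\lambda_{\max}(\Sigma)}\Big).
$$
This is at most $\eta/2$ for large $\kappa$.

**Part (b).** Fix a large $T$, and let $l=\lfloor T^{3/4}\rfloor$ and $n=\lfloor T/(2l)\rfloor$. For $0\le k<n$ and $t=2kl$, model (1) gives
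$$
\sigma(p_{t+2l})-2\sigma(p_{t+l})+\sigma(p_t)=\sum_{r=0}^{2l-1}\alpha_r\,\sigma(u_{t+r})+\zeta_k, \tag{18}
$$
where $\alpha_r=\min\{r+1,\,2l-1-r\}\in[0,l]$ and
$$
\zeta_k=\sum_{r=0}^{2l-1}\alpha_r\sigma(w^v_{t+r})-\sum_{r=0}^{l-1}\sigma(w^p_{t+r})+\sum_{r=l}^{2l-1}\sigma(w^p_{t+r}).
$$
The $\zeta_k$ are independent centred Gaussians. As $\Sigma$ is positive definite, their variance is at least $c_1^2l^3$ for some $c_1>0$ that depends only on $\Sigma$. Thus $\mathbb P(|\zeta_k|\ge c_1l^{3/2})>0.3$.

By Hoeffding's inequality, at least $n/4$ of these events occur, except with probability $e^{-n/200}$. This bound is summable in $T$. For large $\kappa$, the statement therefore holds for all $T\ge\kappa$ with probability at least $1-\eta/2$.

On this event, suppose that $|\sigma(p_t)|\le3T$ for $t\le T$. Summing absolute values in (18) gives
$$
\tfrac14c_1nl^{3/2}\le12nT+l\sum_{t<T}|\sigma(u_t)| .
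$$
Now $l^{3/2}\sim T^{9/8}$ and $nl^{1/2}\sim\frac12T^{5/8}$. Part (b) follows after enlarging $\kappa$. Let $\mathcal E$ be the intersection of the two events. ∎

### G. Proof of Lemma 6

The pair $(\sigma(p_t),\sigma(v_t))$ is a scalar double integrator with input $\varsigma_t$. For a positive integer $l_0$, put $l_k=(2k+1)l_0$ and $t_k=2k^2l_0$. Then $t_{k+1}-t_k=2l_k$.

At time $t_k$, read $\hat p_k=\sigma(p_{t_k})$ and $\hat v_k=\sigma(v_{t_k})$. Apply the two values
$$
\alpha=-\frac{\hat p_k+\frac12(3l_k+1)\hat v_k}{l_k^2},\qquad\alpha'=-\frac{\hat v_k}{l_k}-\alpha
$$
in turn for $l_k$ steps each, clipped to $[-1,1]$. Without noise or clipping, they steer the pair to zero at time $t_{k+1}$. Both are at most $|\hat p_k|/l_k^2+3|\hat v_k|/l_k$ in absolute value.

If block $k$ has no clipping, then $(\hat p_{k+1},\hat v_{k+1})$ is the response to the noise of that block alone. Since $t_{k+1}\le2l_k^2$, Lemma 5(a) gives
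$$
|\hat v_{k+1}|\le C\kappa\,l_k^{0.6},\qquad|\hat p_{k+1}|\le C\kappa\,l_k^{1.6},
$$
with $C$ absolute. The unclipped inputs of block $k+1$ are then at most $C\kappa\,l_{k+1}^{-0.4}$ in absolute value. Choose $l_0$ so that this is at most 1. As $\hat p_0=\hat v_0=0$, induction shows that no clipping occurs on $\mathcal E$, and that the inputs tend to zero uniformly on $\mathcal E$.

The same estimates give $|\sigma(p_t)|\le C\kappa\,l_k^{1.6}$ throughout block $k$. Since $l_k^2\le4l_0t_k+2l_0^2$, this is $O((1+t)^{0.8})$, which yields $H_0$. ∎

### H. Proof of Theorem 1

Take $\kappa$, $c$ and $\mathcal E$ from Lemma 5. On $\mathcal E$, the noise contributes at most $\kappa t^{0.55}$ to each entry of $v_t$ and at most $2\kappa t^{1.55}$ to each entry of $p_t$. Implied constants below depend only on the program of Sec. IV. We choose $H$ in the first part of the proof, and $T_0$ and $C_1$ in the second.

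**The case $e\in\mathcal H$.** Take $f$ from Proposition 1(a), with objective $J>0$. For a horizon $T$ and $t<T$, apply
$$
u_t^{(k)}=1+T\int_{t/T}^{(t+1)/T}f^{(k)}\quad(k\le m),\qquad u_t^{(m+1)}=1,
$$
$$
u_t^{(m+2)}=1+(\varsigma_t)_+,\qquad u_t^{(m+3)}=1+(-\varsigma_t)_+,\qquad u_t^{(m+4)}=2-(t+1)^{-1/4},
$$
with $\varsigma_t$ from Lemma 6. These inputs lie in $[1,2]^N$, and $\nu(u_t)=3(t+1)^{-1/4}+2|\varsigma_t|$.

On $\mathcal E$ and for $1\le t\le T$,
$$
\begin{aligned}
\varphi(v_t)&=T\,\mathsf If(t/T)+O(\kappa t^{0.55}), &\tau(v_t)&=t+O(\kappa t^{0.55}),\\
\varphi(p_t)&=T^2\,\mathsf I^2f(t/T)+O(\kappa t^{1.55}), &\tau(p_t)&=t^2/2+O(\kappa t^{1.55}).
\end{aligned}
$$
The second line includes a Riemann sum error of at most $t/2$. Hence, whenever a constraint (8) holds at $\theta=t/T$, the left-hand side of its translation (10) is at most $C\kappa t^{j-0.45}$. On the other hand,
$$
\nu(v_t)\ge3t^{3/4}-9\kappa t^{0.55},\qquad\nu(p_t)\ge(t-1)^{7/4}-18\kappa t^{1.55}.
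$$
The margins grow faster than the errors. So there is an $H$, independent of $e$ and $T$, for which all these translations hold. By Lemma 6, we can enlarge $H$ so that (11) holds too. Since also $x_0=0\in S$, we get $x_0,\dots,x_T\in S$, and the translated terminal constraints hold at time $T$.

As $T\to\infty$, uniformly on $\mathcal E$,
$$
o_e^\top\varphi(v_T)=JT+o(T),\qquad\nu(v_T)=o(T),\qquad\tau(v_T)=T+o(T).
$$
Whatever $C_1$ and $T_0$ are, (12) holds for a sufficiently large deterministic $T$. This strategy succeeds on $\mathcal E$, so $\mathcal V(S,G_e)\ge1-\eta$. As $T$ is arbitrary, $S$ is unbounded.

**The case $e\notin\mathcal H$.** Fix a noise sequence in $\mathcal E$. Suppose that some admissible inputs give $x_0,\dots,x_{T-1}\in S$ and $x_T\in G_e\subseteq S$. We derive a contradiction.

Since $T_0\le\tau(v_T)\le(2+\kappa)T$, a large $T_0$ forces a large $T$. By (11), we may therefore assume $T\ge\kappa$ and
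$$
|\sigma(p_t)|\le2T+\kappa T^{0.55}+H\le3T\qquad(t\le T).
$$
Let $\mathcal F=\sum_{t<T}\nu(u_t)$. By (9) and Lemma 5(b), $\mathcal F\ge cT^{5/8}$. As $\frac58>0.55$, we can fix $T_0$, independently of $e$, so that in addition
$$
\mathcal F\ge18\kappa T^{0.55}+H .
$$
The coefficients of $\nu$ have absolute sum 9. Hence, for $t\le T$,
$$
\nu(v_T)\ge\mathcal F/2,\qquad\nu(v_t)\le2\mathcal F,\qquad\nu(p_t)\le2T\mathcal F. \tag{19}
$$

Define $f^{(k)}(\theta)=u^{(k)}_{\lfloor\theta T\rfloor}-1\in[0,1]$ for $k\le m$ and $\theta<1$. By (9), $\sum_{t<T}(\tau(u_t)-1)\le\mathcal F$. This error, the noise and the rounding of time are all dominated by $\mathcal F$. For $\theta\in[0,1]$ and $t=\lfloor\theta T\rfloor$, we obtain, with absolute constants,
$$
\begin{aligned}
\varphi(v_t)&=T\,\mathsf If(\theta)+O(\mathcal F), &\tau(v_t)&=T\theta+O(\mathcal F),\\
\varphi(p_t)&=T^2\,\mathsf I^2f(\theta)+O(T\mathcal F), &\tau(p_t)&=T^2\theta^2/2+O(T\mathcal F).
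\end{aligned}
$$
Substitute these and (19) into (10), and divide by $T^j$. This gives $\operatorname{viol}_e(f)\le C\mathcal F/T$. By Proposition 1(b),
$$
o_e^\top\varphi(v_T)\le TC_0\operatorname{viol}_e(f)+C\mathcal F\le C'\mathcal F,
$$
where $C'$ depends only on the program.

Fix an integer $C_1>2C'$. Then (12) and (19) give $o_e^\top\varphi(v_T)>C'\mathcal F$, a contradiction. No input sequence succeeds on $\mathcal E$, so $\mathcal V(S,G_e)\le\eta$.

The constants $\lambda,\mu,L,H,T_0,C_1$ are finitely many rationals that do not depend on $e$. Thus $S$ is fixed and $e\mapsto G_e$ is computable. ∎

### I. Proof of Proposition 2

By [2], [3], $\mathcal V_l=U_l(x_0)$, where $U_0=\mathbf 1_G$ and
$$
U_{l+1}(x)=\mathbf 1_G(x)+\mathbf 1_{S\setminus G}(x)\max_{u\in\mathbb U}\mathbb E\,U_l(Ax+Bu+w).
$$
Since $0\le U_l\le1$, the map $y\mapsto\mathbb E\,U_l(y+w)$ is Lipschitz with a computable constant that depends only on $\Sigma$. By induction it is computable, by truncating the Gaussian tails and gridding the polyhedra and $\mathbb U$. Exchanging two suprema gives $\mathcal V=\sup_l\mathcal V_l$.

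Now assume that $S$ is bounded or that $A$ has spectral radius below one. If $G$ has empty interior, which is decidable, then $\mathcal V=\mathbf 1_G(x_0)$. Otherwise, let $\Omega_t$ be the event that $x_0,\dots,x_t\in S\setminus G$.

Given a rational $\zeta>0$, we can compute an $r$ with $\mathbb P(\Omega_t,\ \|x_t\|>r)\le\zeta$ for all $t$ and all strategies. For bounded $S$ this is immediate. For stable $A$ it follows from a uniform bound on $\mathbb E\|x_t\|$ and Markov's inequality.

We can also compute a lower bound $\pi>0$ on the probability of entering $G$ in one step from $\|x\|\le r$, under any input. First entrances at different times are disjoint events, so
$$
1\ge\sum_{t<l}\pi\big(\mathbb P(\Omega_t)-\zeta\big)\ge l\pi\big(\mathbb P(\Omega_l)-\zeta\big).
$$
Hence $\mathcal V-\mathcal V_l\le\zeta+1/(l\pi)$. ∎

### J. Proof of Corollary 2

**Part (a).** Otherwise, $\mathcal V_{l_e}(S,G_e)>2\eta$ for all but finitely many $e\in\mathcal H$, whereas $\mathcal V_{l_e}(S,G_e)\le\eta$ for $e\notin\mathcal H$. By Proposition 2, this would decide $\mathcal H$.

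**Part (b).** Let $V_\infty=\lim_lV_l$ and $c_l=(1-\delta)^{l+1}/\delta$. We claim that
$$
1-V_l\le(1+c_l)(1-V_\infty).
$$
For $l=0$ this holds because $V_\infty\le1-\delta$. For every $l$, it is trivial where $V_\infty=0$.

Elsewhere, $\mathbf TV_\infty=V_\infty+\delta$. The function $1-\mathbf TV$ is monotone and positively homogeneous in $1-V$. The induction hypothesis therefore gives
$$
1-V_{l+1}\le(1+c_l)(1-V_\infty-\delta)+\delta\le\big(1+(1-\delta)c_l\big)(1-V_\infty).
$$
This proves the claim. It follows that $V_\infty\le V_l+c_l$, and so $\mathcal S^*_{\epsilon,\delta}\le\mathcal V_l+c_l$.

Choose $l_e$ computably with $(1-\delta_e)^{l_e+1}/\delta_e\le\eta$, and apply part (a). ∎
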